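\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,semicolon]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hI}{\hat I}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Nc}{\texttt{N3}}
\newcommand{\Fa}{\texttt{F1}}
\newcommand{\Fb}{\texttt{F2}}
\newcommand{\Fc}{\texttt{F3}}
\newcommand{\pf}{\noindent\emph{\textbf{Proof:}} }

\title{Multiple Importance Sampling with Feedback}
\author{Claude}
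\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference scheme in multiple importance sampling (MIS) draws the same number of samples from each proposal and places the whole mixture in the denominator of every weight. We ask whether a scheme designed without knowledge of the target can improve on it for all targets and integrands at once. We show that such a scheme cannot change the weights. It can, however, let the samples already drawn decide which proposal is used next. With two or more samples per proposal, a simple rule of this kind gives a uniform improvement, unless the reference scheme is ordinary stratified sampling. With one sample from each of $N$ proposals with a common overlap, we characterize when improvement is possible; for distinct univariate Gaussians of equal variance, the condition is $N\ge4$. Finally, we construct an exactly unbiased scheme that is never worse than the reference and, for nondegenerate proposals and $M$ samples, has the variance of the oracle control variate estimator up to $O(M^{-2})$. Both the leading term and the order of the remainder are optimal.
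\end{abstract}

\section{Introduction}

Importance sampling (IS) approximates an integral with respect to a target probability density function (pdf) by means of weighted samples from a proposal pdf. In multiple importance sampling (MIS), several proposals are available, and one must decide both which proposal generates each sample and how that sample is weighted \citep{Veach95,Hesterberg95,Owen00}.

\citet{Elvira19} separated these two decisions and compared six combinations of them, an analysis later corrected and extended by \citet{Mukerjee22}. The scheme they recommend, $\Nc$, uses each proposal equally often and weights the samples with the whole mixture. It is also called the balance heuristic or the deterministic mixture, and it is the usual recommendation when nothing is known about the target \citep{Llorente25}.

Several methods outperform $\Nc$ for a given integrand. \citet{Owen00} use the proposals as control variates, \citet{Kondapaneni19} show that the best weighting functions give the same variance as the best control variates, and \citet{Sbert19} tune the sample counts and mixture coefficients. In all these cases the optimal parameters depend on the integrand. Regression and likelihood estimators attain the control variate variance asymptotically \citep{Owen00,Tan04}, and sample splitting can remove the bias \citep{Avramidis93}, but these estimators may be worse than $\Nc$ at a finite sample size.

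In this paper, we ask whether $\Nc$ can be improved \emph{uniformly}, i.e., for every target and integrand, at the same sample size. The question is suggested by Remark 3.1 of \citet{Elvira19}, which accepts any sequential sampling procedure whose average sample is distributed as the mixture. In the procedures studied there, an index depends at most on earlier indexes. The remark also leaves room for indexes that depend on earlier \emph{samples}, which we call feedback. We prove that, for linearly independent proposals, feedback is the only possible source of uniform improvement. We then determine when it helps and how much it can achieve. In particular, the optimal control variate variance can be reached with the unchanged weights of $\Nc$, with no bias, and with no loss relative to $\Nc$ at any sample size.

Feedback is known to reduce variance in other settings. Examples are covariate-adaptive treatment assignment \citep{Pocock75}, samplers that avoid frequently visited states \citep{Doshi23,McNulty26}, and self-adjusted mixture sampling of unnormalized pdfs \citep{Tan17}, for which \citet{Predescu21} prove an asymptotic gain over the static likelihood estimator. The closest constructions known to us are online thinning \citep{Dwivedi19}, which balances a sample without bias by discarding draws, and the cube method \citep{Deville04}, which balances a sample from a known finite population through a martingale of inclusion probabilities. We borrow this martingale idea. In our setting, however, no draw is discarded or moved, and the only decision is which proposal to call next.

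Section \ref{sec:problem} states the problem. Section \ref{sec:sampling} introduces three sampling procedures and a running example. Section \ref{sec:weighting} shows that the weights are forced and gives a lower bound. The main results are in Section \ref{sec:variance}, followed by practical comments in Section \ref{sec:applying} and conclusions in Section \ref{sec:conclusions}. The proofs are in the appendices.

\section{Problem Statement and Background}
\label{sec:problem}

Let $\tilde\pi=\pi/Z$ be a target pdf on $\mathbb{R}^{d_x}$, and let $I=\int g\tilde\pi\,d\x$. We have $N\ge2$ proposal pdfs $q_1,\dots,q_N$, not all equal, with mixture $\psi=\frac1N\sum_jq_j$, and a budget of $M=kN$ samples for an integer $k\ge1$. We assume that $\psi>0$ wherever $g\pi\ne0$, and that
\[
h=g\tilde\pi/\psi\in L^2(\psi).
\]
Every element of $L^2(\psi)$ arises in this way. We write $\|h\|$ for its norm, and $\psi(B)=\int_B\psi$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

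\subsection{Schemes and admissibility}

At step $n=1,\dots,M$, a \emph{sampling procedure} selects an index $j_n$ using $j_{1:n-1}$, $\x_{1:n-1}$ and auxiliary randomness. Given all of these and $j_n$, the sample $\x_n$ has pdf $q_{j_n}$. As in \citet{Elvira19}, the procedure is \emph{valid} if
\begin{equation}
\label{eq:valid}
\E\sum_{n=1}^M\ind_B(\x_n)=M\psi(B)\quad\text{for every Borel set }B.
\end{equation}
The left-hand side equals $\sum_j\E[N_j]\int_Bq_j$, where $N_j$ counts the uses of $q_j$. Hence $\E[N_j]=k$ for all $j$ implies validity.

A \emph{scheme} consists of a sampling procedure, valid or not, and weights $w_n=v_n\pi(\x_n)/\psi(\x_n)$. The real factors $v_n$ may depend on all the samples, indexes and auxiliary variables. The estimator is
\[
\hI=\frac1{MZ}\sum_{n=1}^Mw_ng(\x_n)=\frac1M\sum_{n=1}^Mv_nh(\x_n),
\]
and the case $g=1$ covers the estimation of $Z$. The sampling and the factors $v_n$ may be tailored to the proposals in any way, but they do not depend on $\pi$ or $g$. This class contains the six schemes of \citet{Elvira19}, the power heuristics, and the regression estimator.

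A \emph{round} is a set of independent samples $\y_j\sim q_j$, $j=1,\dots,N$. Procedure $\cS_3$ draws $k$ independent rounds, and $\Nc$ is $\cS_3$ with $v_n=1$. A scheme \emph{dominates} $\Nc$ if
\begin{equation}
\label{eq:dom}
\E[(\hI-I)^2]\le\Var(\hI_{\Nc})\quad\text{for every }h\in L^2(\psi).
\end{equation}
We call $\Nc$ \emph{admissible} if no scheme satisfies \eqref{eq:dom} with strict inequality for some $h$.

\subsection{The variance of $\Nc$ and the control variate bound}

Define
\[
p(\x)=\frac{(q_1(\x),\dots,q_N(\x))^\top}{N\psi(\x)},\qquad
t(\x)=p(\x)-\frac{\one}{N},\qquad
\Gamma=N\int tt^\top\psi\,d\x .
\]
Then $|t|\le1$, $\one^\top t=0$ and $\int t\psi=0$. Almost surely, $t$ lies in the range $\cV\subseteq\one^\perp$ of $\Gamma$. Since $q_j=(1+Nt_j)\psi$,
\begin{equation}
\label{eq:mean}
\int t\,q_j\,d\x=\Gamma e_j,
\end{equation}
where $e_j$ is the $j$-th unit vector. The imbalance of a round, $D=\sum_jt(\y_j)$, therefore has mean zero and covariance
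\[
\Lambda=\Gamma-\Gamma^2.
\]
In particular, the eigenvalues of $\Gamma$ lie in $[0,1]$. Let $\lambda$ be the smallest positive one.

Projecting $h$ on the span of $p_1,\dots,p_N$ gives the orthogonal decomposition
\begin{equation}
\label{eq:decomp}
h=I+\beta^\top t+h_0,\qquad\beta\in\cV,\qquad\int h_0q_j\,d\x=0\ \text{ for all }j.
\end{equation}
Put $\sigma_*^2=\|h_0\|^2$ and $a_j=\int hq_j$, so that $a=I\one+\Gamma\beta$. Then
\begin{equation}
\label{eq:n3}
\Var(\hI_{\Nc})=\frac{M\|h\|^2-k|a|^2}{M^2}
=\frac{\sigma_*^2}{M}+\frac{k\,\beta^\top\Lambda\beta}{M^2}.
\end{equation}
The first term is the variance of the estimator of \citet{Owen00} with the optimal, unknown, coefficients $\beta$. The second term is also of order $1/M$, and it is caused by the total imbalance
\[
R=\sum_{n=1}^Mt(\x_n).
\]
This vector is observable and does not involve the target. Our aim is to make it small while preserving \eqref{eq:valid} exactly.

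\section{Sampling with Feedback}
\label{sec:sampling}

The following procedures use the proposal pdfs only through the vectors $t(\x_n)$, which are already computed for the weights of $\Nc$. They do not require $\Gamma$ or any other integral.

\subsection{Selection by pairwise transfers, $\cS_4$}

The samples are drawn in $\lfloor k/2\rfloor$ independent blocks of size $2N$, followed by one round if $k$ is odd. A block is generated as follows.
\begin{enumerate}
\item Draw a round $\y_1,\dots,\y_N$. Independently, choose $\lfloor N/2\rfloor$ disjoint pairs of indexes uniformly at random.
\item For each pair $\{i,j\}$, compute the Metropolis-type ratios
\[
U_{ij}=\min\Big\{1,\frac{q_j(\y_i)}{q_i(\y_i)}\Big\},\qquad
U_{ji}=\min\Big\{1,\frac{q_i(\y_j)}{q_j(\y_j)}\Big\}.
\]
\item Independently for each pair, draw two more samples: both from $q_j$ with probability $(U_{ji}-U_{ij})_+$, both from $q_i$ with probability $(U_{ij}-U_{ji})_+$, and one from each otherwise. An unpaired proposal generates one more sample.
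\end{enumerate}
Thus $q_j$ tends to receive a draw from $q_i$ when its first sample looks like a sample from $q_i$.

\subsection{Selection by martingale probabilities, $\cS_5$}

By Eq. \eqref{eq:mean}, selecting an index with probabilities $\one/N+\theta$ gives $\E[t(\x)]=\Gamma\theta$. An observed imbalance can therefore be cancelled by a small change of the probabilities in the remaining steps. To do so without bias when $\Gamma$ is unknown, we use two streams, each of which estimates $\Gamma$ from the other, in the spirit of \citet{Avramidis93}.

Let $m=\lfloor M/10\rfloor$. Each stream has $5m$ samples, and the remaining $M-10m$ samples are drawn independently from $\psi$. The first $4m$ samples of a stream form its \emph{pilot}. Both pilots are drawn first, independently from $\psi$. If $m\ge1$, each stream, with samples numbered $\x_1,\dots,\x_{5m}$, then proceeds as follows.
\begin{enumerate}
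\item From the pilot of the \emph{other} stream, take fixed disjoint batches $B_0,B_1,\dots,B_m$ of sizes $r_0=m$ and $r_i=\lceil\sqrt{m/i}\,\rceil$. This is possible because $\sum_{i=1}^mr_i\le3m$. Set
\[
G_i=\frac N{r_i}\sum_{\y\in B_i}t(\y)t(\y)^\top,\qquad A=G_0^+,\qquad\theta_0=0,
\]
where $G_0^+$ is the pseudoinverse.
\item For $n=1,\dots,5m$:
\begin{enumerate}
\item If $n\le4m$, put $\zeta_n=t(\x_n)$. Otherwise, draw $j_n$ with probabilities $\one/N+\theta_{n-1}$, draw $\x_n\sim q_{j_n}$, and put
\[
\zeta_n=t(\x_n)-G_{5m-n+1}\theta_{n-1}.
\]
\item If $n<5m$, put $d_n=\min\{m,5m-n\}$ and
\begin{equation}
\label{eq:update}
\chi_n=\ind\Big\{|\theta_{n-1}|+\frac{2\|A\|}{d_n}\le\frac1N\Big\},\qquad
\theta_n=\theta_{n-1}-\frac{\chi_nA\zeta_n}{d_n}.
\end{equation}
\end{enumerate}
\end{enumerate}
Since $\|G_i\|\le N$, induction gives $|\zeta_n|\le2$, $|\theta_n|\le1/N$, and $\zeta_n,\theta_n\in\cV$. Hence $\one/N+\theta_n$ is always a probability vector.

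\subsection{Safeguarded selection, $\cS_6$}

The last procedure switches to $\cS_5$ only after a test. If $k=1$, it draws one round. If $k\ge2$, it proceeds as follows until the budget is spent, with $c=10^9$.
\begin{enumerate}
\item Draw one block of $\cS_4$.
\item Run independent trials until one succeeds. A trial consists of $13$ groups of $N-1$ rounds. For a group with imbalances $D_1,\dots,D_{N-1}$, let
\[
W=N^{-2(N-1)}\det\big(D_r^\top D_s\big)_{r,s=1}^{N-1},
\]
which lies in $[0,1]$ by Hadamard's inequality. The trial succeeds with probability $c^{-2}$ times the product of its $13$ values of $W$.
\item After a success, run $\cS_5$ afresh with the remaining budget.
\end{enumerate}
The samples drawn in the trials are kept and count towards $M$.

\subsection{Running example}
\label{sec:example}

We use the two proposals of \citet[Example 1]{Mukerjee22}. For $\frac12<b<1$, let $q_1$ equal $b$ on $[0,1]$ and $1-b$ on $(1,2]$, and let $q_2(x)=q_1(2-x)$. If the first two samples of a block of $\cS_4$ fall in different halves of $[0,2]$, the block ends with an ordinary round. If they fall in the same half, then with probability $(2b-1)/b$ both remaining samples come from the proposal that favors the other half.

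\section{Weighting in Schemes that Dominate $\Nc$}
\label{sec:weighting}

One might expect that new sampling procedures call for new weights. The next result excludes this.

\begin{theorem}
\label{thm:nec}
Every scheme that dominates $\Nc$ has the following properties.
\begin{enumerate}
\item[(a)] Almost surely $v_n=1$ for all $n$, and the sampling is valid. In particular, $\hI$ is unbiased.
\item[(b)] For every $h\in L^2(\psi)$,
\begin{equation}
\label{eq:lower}
\Var(\hI)\ge\frac{\sigma_*^2}{M}+\frac{\min_j\Var_{q_j}(\beta^\top t)}{M^2}.
\end{equation}
\item[(c)] If the proposals are linearly independent and $j_{1:M}$ is generated before any sample is drawn, then $\Var(\hI)=\Var(\hI_{\Nc})$ for every $h$.
\end{enumerate}
\end{theorem}
\pf See Appendix \ref{app:nec}. \qed

\medskip
Part (a) is a continuous counterpart of the admissibility of the Horvitz--Thompson estimator, and its proof adapts the use of concentrated integrands from that literature \citep{Godambe60,Godambe65}. It applies to weights that depend on several samples, a possibility raised in Section 4 of \citet{Elvira19}. For instance, at every $M$, a regression estimator that differs from $\Nc$ has a larger mean squared error than $\Nc$ for some integrand.

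We therefore keep $w_n=\pi(\x_n)/\psi(\x_n)$. The schemes obtained with $\cS_4$, $\cS_5$ and $\cS_6$ are denoted by $\Fa$, $\Fb$ and $\Fc$, respectively.

\section{Variance Analysis of the Schemes}
\label{sec:variance}

\subsection{When $\Nc$ can be improved}

Let $\omega_{ij}=\int\min\{q_i,q_j\}\,d\x$ and $\gamma_{ij}=\E\min\{U_{ij},U_{ji}\}$. The two ratios are independent, lie in $[0,1]$ and have mean $\omega_{ij}$, so $\gamma_{ij}\ge\omega_{ij}^2$. Let $N'=N-1$ for even $N$ and $N'=N$ for odd $N$, and define
\[
\mathcal{G}(h)=\frac2{N'}\sum_{i<j}\gamma_{ij}(a_i-a_j)^2.
\]

\begin{theorem}
\label{thm:pair}
Let $k\ge2$. For any proposals and any $h\in L^2(\psi)$, $\hI_{\Fa}$ is unbiased and
\begin{equation}
\label{eq:f1}
\Var(\hI_{\Fa})=\Var(\hI_{\Nc})-\frac{\lfloor k/2\rfloor}{M^2}\,\mathcal{G}(h).
\end{equation}
Moreover, $\mathcal{G}(h)>0$ whenever $\Var(\hI_{\Nc})>\sigma_*^2/M$. The scheme $\Nc$ is admissible if and only if any two proposals are either equal or mutually singular.
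\end{theorem}
\pf See Appendix \ref{app:pair}. \qed

\medskip
The exception is ordinary stratified sampling. With one sample per proposal, the answer depends on the tails. We say that $q_j$ is \emph{covered} if $q_j\le C\sum_{i\ne j}q_i$ almost everywhere, for some finite $C$.

\begin{theorem}
\label{thm:one}
Let $k=1$ and $\int\min_jq_j\,d\x>0$. Then $\Nc$ is inadmissible if and only if there are two covered proposals that are different pdfs.
\end{theorem}
\pf See Appendix \ref{app:one}. \qed

\begin{remark}
Consider Gaussian proposals with distinct means $\mu_j$ and a common covariance $\Sigma$. Up to a factor shared by all $j$, $q_j(\x)$ is a constant multiple of $\exp(\mu_j^\top\Sigma^{-1}\x)$. If $\mu_j$ is a convex combination of the other means, $q_j$ is covered by Jensen's inequality. Otherwise, $q_j/\sum_{i\ne j}q_i$ diverges along a separating direction. Hence, for $M=N$, $\Nc$ is inadmissible exactly when at least two means are not vertices of the convex hull of the means. In dimension one, this means $N\ge4$. In contrast, two different Student proposals with equal degrees of freedom already make $\Nc$ inadmissible.
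\end{remark}

\subsection{How much $\Nc$ can be improved}

\begin{theorem}
\label{thm:mart}
For any proposals, any $k\ge1$ and any $h\in L^2(\psi)$, $\hI_{\Fb}$ is unbiased and, with $c=10^9$,
\[
\frac{\sigma_*^2}M\le\Var(\hI_{\Fb})\le\frac{\sigma_*^2}M+c\Big(\frac N\lambda\Big)^4\frac{|\beta|^2}{M^2}.
\]
\end{theorem}
\pf See Appendix \ref{app:mart}. \qed

\medskip
The scheme $\Fb$ can be worse than $\Nc$ for small $M$, and the safeguard removes this defect. We call the proposals \emph{nondegenerate} if they are linearly independent and the graph with edges $\{i,j\}$, $\omega_{ij}>0$, is connected. Any set of distinct Gaussian pdfs is nondegenerate.

\begin{theorem}
\label{thm:both}
For any proposals, any $k\ge1$ and any $h\in L^2(\psi)$, $\hI_{\Fc}$ is unbiased and
\[
\Var(\hI_{\Fc})\le\Var(\hI_{\Nc}).
\]
For $k\ge2$, the inequality is strict unless $\Var(\hI_{\Nc})=\sigma_*^2/M$. If the proposals are nondegenerate, there is a finite $C_q$, depending only on them, such that
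\[
\Var(\hI_{\Fc})\le\frac{\sigma_*^2}M+C_q\frac{|\beta|^2}{M^2}.
\]
\end{theorem}
\pf See Appendix \ref{app:both}. \qed

\medskip
By Eq. \eqref{eq:lower}, no scheme that dominates $\Nc$ has a smaller leading term for any integrand. If the proposals have a common support and $\beta\ne0$, the second term of \eqref{eq:lower} is positive, so the order $M^{-2}$ is also optimal.

One consequence concerns targets that are matched by a mixture of the proposals with unknown coefficients. If $g\tilde\pi$ is a linear combination of the $q_j$, then $\sigma_*^2=0$. The variance of $\Fb$ is then $O(M^{-2})$, while that of $\Nc$ is in general of order $M^{-1}$, although the two schemes have the same weights and neither consults the target when sampling.

\subsection{Running example: Exact variances}

In the example of Section \ref{sec:example}, let the target be uniform on $[0,2]$ and $g=\ind_{[0,1]}$. Then $\sigma_*^2=0$, $a_1-a_2=2b-1$ and $\gamma_{12}=(1-b)(3-2b)$. For even $k$,
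\[
\Var(\hI_{\Nc})=\frac{b(1-b)}M,\qquad
\frac{\Var(\hI_{\Fa})}{\Var(\hI_{\Nc})}=1-\frac{(3-2b)(2b-1)^2}{2b}.
\]
For $b=0.9$, the ratio is $0.573$, already with $M=4$ samples. It tends to $1/2$ as $b\to1$. With $M=2$, Eq. \eqref{eq:onegain} gives the ratio $1-(2b-1)^2/(2b^2)$, which is $0.605$ for $b=0.9$. For $\Fb$ and $\Fc$, the ratio is $O(1/M)$.

\section{Applying the Feedback Schemes}
\label{sec:applying}

\subsection{Computational complexity}

Like $\Nc$, the three schemes use $M$ draws, $M$ target evaluations and $MN$ proposal evaluations. In addition, $\Fa$ needs $O(1)$ operations per sample, and $\Fb$ needs two pseudoinverses and $O(N^2)$ operations per sample. All target evaluations can be made in parallel after the sampling, and one set of samples serves any number of targets.

\subsection{Guidelines and limitations}

For the estimators $\hI$ and $\hat Z$, $\Fa$ can replace $\Nc$ without loss whenever $k\ge2$. Unequal allocations are covered by listing a proposal several times, since Theorems \ref{thm:pair}--\ref{thm:mart} allow repeated proposals. The scheme $\Fb$ is intended for many samples from few proposals.

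The constants have not been optimized. In particular, the trials of $\cS_6$ are very long, and $\Fc$ should be read as a proof that domination and optimality are compatible, rather than as a practical recommendation. The gain proved for $k=1$ can be exponentially small in $N$. We make no finite-sample claim for the self-normalized estimator.

\section{Conclusions}
\label{sec:conclusions}

The two ingredients of $\Nc$ behave differently. Its weights are the only ones compatible with uniform improvement, whereas its deterministic selection of the proposals can usually be improved. We have characterized the admissibility of $\Nc$ for all proposals when $k\ge2$, and for proposals with a common overlap when $k=1$. We have also shown that the best variance compatible with uniform improvement is, to first order, that of the optimal control variates, and that it is attained by the choice of the indexes alone.

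\begin{thebibliography}{99}

\bibitem[Avramidis and Wilson(1993)]{Avramidis93}
A.~N. Avramidis and J.~R. Wilson. A splitting scheme for control variates. \emph{Operations Research Letters}, 14:187--198, 1993.

\bibitem[Deville and Till\'e(2004)]{Deville04}
J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: The cube method. \emph{Biometrika}, 91:893--912, 2004.

\bibitem[Doshi et~al.(2023)]{Doshi23}
V.~Doshi, J.~Hu, and D.~Y. Eun. Self-repellent random walks on general graphs: Achieving minimal sampling variance via nonlinear Markov chains. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Dwivedi et~al.(2019)]{Dwivedi19}
R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probability Theory and Related Fields}, 174:103--131, 2019.

\bibitem[Elvira et~al.(2019)]{Elvira19}
V.~Elvira, L.~Martino, D.~Luengo, and M.~F. Bugallo. Generalized multiple importance sampling. \emph{Statistical Science}, 34:129--155, 2019. arXiv:1511.03095.

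\bibitem[Godambe(1960)]{Godambe60}
V.~P. Godambe. An admissible estimate for any sampling design. \emph{Sankhy\=a}, 22:285--288, 1960.

\bibitem[Godambe and Joshi(1965)]{Godambe65}
V.~P. Godambe and V.~M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. \emph{Annals of Mathematical Statistics}, 36:1707--1722, 1965.

\bibitem[Hesterberg(1995)]{Hesterberg95}
T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37:185--194, 1995.

\bibitem[Kondapaneni et~al.(2019)]{Kondapaneni19}
I.~Kondapaneni, P.~V\'evoda, P.~Grittmann, T.~Sk\v{r}ivan, P.~Slusallek, and J.~K\v{r}iv\'anek. Optimal multiple importance sampling. \emph{ACM Transactions on Graphics}, 38(4), 2019.

\bibitem[Llorente and Martino(2025)]{Llorente25}
F.~Llorente and L.~Martino. Optimality in importance sampling: A gentle survey. arXiv:2502.07396, 2025.

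\bibitem[McNulty and Raban(2026)]{McNulty26}
Z.~McNulty and D.~Raban. Self-balancing sequential sampling: Fast convergence with controlled predictability. arXiv:2607.20818, 2026.

\bibitem[Mukerjee and Elvira(2022)]{Mukerjee22}
R.~Mukerjee and V.~Elvira. Variance analysis of multiple importance sampling schemes. arXiv:2207.04187, 2022.

\bibitem[Owen and Zhou(2000)]{Owen00}
A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{Journal of the American Statistical Association}, 95:135--143, 2000.

\bibitem[Pocock and Simon(1975)]{Pocock75}
S.~J. Pocock and R.~Simon. Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31:103--115, 1975.

\bibitem[Predescu et~al.(2021)]{Predescu21}
C.~Predescu, M.~Snarski, A.~Robinson-Mosher, D.~Sritharan, T.~Szalay, and D.~E. Shaw. Times Square sampling: An adaptive algorithm for free energy estimation. arXiv:2112.05109, 2021.

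\bibitem[Sbert and Elvira(2019)]{Sbert19}
M.~Sbert and V.~Elvira. Generalizing the balance heuristic estimator in multiple importance sampling. arXiv:1903.11908, 2019.

\bibitem[Tan(2004)]{Tan04}
Z.~Tan. On a likelihood approach for Monte Carlo integration. \emph{Journal of the American Statistical Association}, 99:1027--1036, 2004.

\bibitem[Tan(2017)]{Tan17}
Z.~Tan. Optimally adjusted mixture sampling and locally weighted histogram analysis. \emph{Journal of Computational and Graphical Statistics}, 26:54--65, 2017.

\bibitem[Veach and Guibas(1995)]{Veach95}
E.~Veach and L.~Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH 1995 Proceedings}, pages 419--428, 1995.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:nec}}
\label{app:nec}

The argument rests on two propositions.

\begin{proposition}
\label{prop:weights}
If a scheme dominates $\Nc$, then $v_n=1$ almost surely and \eqref{eq:valid} holds.
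\end{proposition}

\pf Taking $h=1$ in \eqref{eq:dom} gives $\sum_nv_n=M$ almost surely. Fix a Borel set $B$, and let $C$ range over the dyadic cubes of side $2^{-\ell}$. We apply \eqref{eq:dom} and \eqref{eq:n3} to each $h=\ind_{B\cap C}$ and sum, obtaining
\[
\E\sum_C\Big(\sum_nv_n\ind_{B\cap C}(\x_n)-M\psi(B\cap C)\Big)^2\le M\psi(B).
\]
The samples are almost surely distinct, since each has a density given the past. Hence they lie in different cubes for large $\ell$, and the $\psi$-masses of those cubes tend to zero. Keeping only the cubes that contain a sample, Fatou's lemma gives
\begin{equation}
\label{eq:fatou}
\E\sum_nv_n^2\,\ind_B(\x_n)\le M\psi(B).
\end{equation}
With $B=\mathbb{R}^{d_x}$, we get $\E\sum_n(v_n-1)^2=\E\sum_nv_n^2-M\le0$, so $v_n=1$. Applying \eqref{eq:fatou} to $B$ and to its complement now gives \eqref{eq:valid}. \qed

\medskip
For a valid procedure, let $Q(h)=\Var(\sum_nh(\x_n))$. Let $Q_3$ be this quadratic form for $\cS_3$, and put $\Delta=Q_3-Q$. By \eqref{eq:decomp}, the variables $h_0(\x_n)$ are martingale differences under any procedure. Validity therefore gives
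\begin{equation}
\label{eq:iso}
Q(h_0)=M\|h_0\|^2 .
\end{equation}

\begin{proposition}
\label{prop:null}
If a scheme dominates $\Nc$, then $\Delta(h)=\Delta(\beta^\top t)$ and $Q(h)=M\sigma_*^2+Q(\beta^\top t)$.
\end{proposition}

\pf The form $\Delta$ is positive semidefinite, and $\Delta(I+h_0)=0$ by \eqref{eq:iso}. By the Cauchy--Schwarz inequality for $\Delta$, adding $I+h_0$ to a function does not change the value of $\Delta$. This proves the first identity. The second follows because $Q_3(h)=M\sigma_*^2+Q_3(\beta^\top t)$ by \eqref{eq:n3}. \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm:nec}.}} Part (a) is Proposition \ref{prop:weights}. Conditioning on $j_M$ and everything before it gives $Q(\beta^\top t)\ge\min_j\Var_{q_j}(\beta^\top t)$, so (b) follows from Proposition \ref{prop:null}. In (c), validity and linear independence imply $\E[N_j]=k$. The samples are independent given $j_{1:M}$, so $Q(h)\ge\sum_j\E[N_j]\Var_{q_j}(h)=Q_3(h)$. \qed

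\section{Variance analysis of the feedback schemes}

\subsection{Proof of Theorem \ref{thm:pair}}
\label{app:pair}

Consider one block and condition on its pairing, so that different pairs are independent. For a pair $\{i,j\}$, let $T\in\{-1,0,1\}$ be the number of draws transferred from $q_i$ to $q_j$. Then
\[
\E[T\mid\y_i,\y_j]=U_{ji}-U_{ij},\qquad
\E[T^2]=\E|U_{ji}-U_{ij}|=2\omega_{ij}-2\gamma_{ij}.
\]
Hence $\E[T]=0$. The procedure is valid, and the mean of the sum of $h$ over the block does not depend on the pairing.

Let $H=h(\y_i)+h(\y_j)$ and $r=\min\{q_i,q_j\}$. Then
\[
\Cov(T,H)=\Big(\int rh-\omega_{ij}a_j\Big)-\Big(\int rh-\omega_{ij}a_i\Big)=\omega_{ij}(a_i-a_j).
\]
Write $s_j^2=\Var_{q_j}(h)$. Given $\y_i,\y_j$ and $T$, the sum of $h$ over the last two samples of the pair has mean $a_i+a_j+T(a_j-a_i)$ and variance $(1-T)s_i^2+(1+T)s_j^2$. The sum over all four samples therefore has variance
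\begin{align*}
\Var\big(H+T(a_j-a_i)\big)+s_i^2+s_j^2
&=2(s_i^2+s_j^2)+(\E[T^2]-2\omega_{ij})(a_i-a_j)^2\\
&=2(s_i^2+s_j^2)-2\gamma_{ij}(a_i-a_j)^2 .
\end{align*}
Each pair occurs with probability $1/N'$. Summing over pairs and blocks gives \eqref{eq:f1}.

For strictness, let $\Omega=\Gamma+\one\one^\top/N$. This symmetric matrix has unit row sums, and $\Omega_{ij}=\int q_iq_j/(N\psi)\le\omega_{ij}$ for $i\ne j$. Since $a=I\one+\Gamma\beta$,
\begin{equation}
\label{eq:laplace}
\sum_{i<j}\omega_{ij}(a_i-a_j)^2\ge\sum_{i<j}\Omega_{ij}(a_i-a_j)^2
=a^\top(\Id-\Omega)a=\beta^\top\Gamma\Lambda\beta\ge\lambda\,\beta^\top\Lambda\beta .
\end{equation}
Together with $\gamma_{ij}\ge\omega_{ij}^2$, this shows that $\mathcal{G}(h)>0$ whenever the second term of \eqref{eq:n3} is positive.

If $q_i\ne q_j$ and $\omega_{ij}>0$, any $h$ with $a_i\ne a_j$ has $\mathcal{G}(h)>0$, so $\Nc$ is inadmissible. If there is no such pair, $t$ is almost surely constant under each $q_j$. Then $\Lambda=0$, and $\Nc$ is admissible by \eqref{eq:n3} and \eqref{eq:lower}. \qed

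\subsection{Proof of Theorem \ref{thm:one}}
\label{app:one}

\noindent\emph{Necessity.} Suppose that all covered proposals, if any, are the same pdf, and consider a scheme that dominates $\Nc$. Since $\beta=\Gamma^+a$, Proposition \ref{prop:null} lets us regard $\Delta$ as a positive semidefinite form on the subspace $\mathcal{A}\subseteq\mathbb{R}^N$ of attainable vectors $a$. It satisfies $\Delta(\one)=0$. For $h\ge0$, validity and \eqref{eq:n3} give
\begin{equation}
\label{eq:pairs}
0\le\E\sum_{n\ne n'}h(\x_n)h(\x_{n'})
=Q(h)+(\one^\top a)^2-N\|h\|^2
=(\one^\top a)^2-|a|^2-\Delta(a).
\end{equation}
If $q_j$ is not covered, the sets $B_\ell=\{p_j>1-1/\ell\}$ have positive $\psi$-mass. For $h=\ind_{B_\ell}/(N\psi(B_\ell))$, the vector $a$ is the $\psi$-average of $p$ over $B_\ell$, which tends to $e_j$. Hence $e_j\in\mathcal{A}$, and \eqref{eq:pairs} gives $\Delta(e_j)=0$.

Every $a\in\mathcal{A}$ is constant on the covered indexes. It is therefore a linear combination of $\one$ and the vectors $e_j$ of the uncovered indexes. The zeros of a positive semidefinite form make up a subspace, so $\Delta=0$ and $\Nc$ is admissible.

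\medskip
\noindent\emph{Sufficiency.} Suppose that $q_1\ne q_2$ are both covered, with constant $C$. Put $r=\min_jq_j$, $\rho=\int r>0$ and $\varepsilon=1/((N-1)C)$. Choose $J$ uniformly in $\{1,2\}$, and let $J'=3-J$. Draw $\y_i\sim q_i$ independently for $i\ne J$, and compute
\[
\phi=\sum_{i\ne J}\frac{q_J(\y_i)}{\sum_{\ell\ne J}q_\ell(\y_i)}\prod_{\ell\notin\{i,J\}}\frac{r(\y_\ell)}{q_\ell(\y_\ell)}\ \in[0,1/\varepsilon].
\]
Draw the last sample from $q_{J'}$ with probability $\varepsilon\phi$, and from $q_J$ otherwise. Use $v_n=1$.

Let $H=\sum_{i\ne J}h(\y_i)$ and $z=(N-2)\int rh/\rho$. Integrating term by term, and using that $q_J$ vanishes where $\sum_{\ell\ne J}q_\ell$ does, we obtain
\[
\E[\phi\mid J]=\rho^{N-2},\qquad\E[\phi H\mid J]=\rho^{N-2}(a_J+z).
\]
By the first identity, the two possible replacements are equally likely, so the procedure is valid. Without the replacement it would be $\cS_3$. Given $J$ and the $\y_i$, the replacement changes the second moment of $\sum_nh(\x_n)$ by
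\[
2H(a_{J'}-a_J)+\int h^2(q_{J'}-q_J)\,d\x .
\]
We multiply by $\varepsilon\phi$ and take expectations. The integrals and the terms in $z$ cancel between $J=1$ and $J=2$, leaving
\begin{equation}
\label{eq:onegain}
\Var(\hI)=\Var(\hI_{\Nc})-\frac{\varepsilon\rho^{N-2}}{N^2}(a_1-a_2)^2.
\end{equation}
Since $q_1\ne q_2$, some $h$ has $a_1\ne a_2$. \qed

\subsection{Proof of Theorem \ref{thm:mart}}
\label{app:mart}

We first reduce the variance to the imbalance $R$, using the score argument of the Cram\'er--Rao inequality. We then prove validity and bound $R$.

\begin{proposition}
\label{prop:pyth}
Suppose that a procedure uses the proposals and the samples only through the vectors $t(\x_n)$ when selecting indexes, and that it is valid for every set of $N$ proposals. Then, with $v_n=1$,
\[
\Var(\hI)=\frac{\sigma_*^2}M+\frac{\E[(\beta^\top R)^2]}{M^2}.
\]
\end{proposition}

\pf By \eqref{eq:decomp} and \eqref{eq:iso}, it suffices to show that $\E[R\sum_nh_0(\x_n)]=0$. Suppose first that $h_0$ is bounded. For small $|\varepsilon|$, the functions $q_j(1+\varepsilon h_0)$ are pdfs, and they define the same function $t$. The selection rule is thus unchanged, and the law of the whole process under these proposals has density $\prod_n(1+\varepsilon h_0(\x_n))$ with respect to the original law. Validity for the new proposals gives
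\[
\E\Big[R\prod_{n=1}^M\big(1+\varepsilon h_0(\x_n)\big)\Big]=0.
\]
The coefficient of $\varepsilon$ in this polynomial is the required expectation.

For general $h_0$, truncate it and subtract the projection of the truncation on the bounded functions $p_j$. This gives bounded functions orthogonal to all $p_j$ that converge to $h_0$ in $L^2(\psi)$. Eq. \eqref{eq:iso} and $|R|\le M$ allow us to pass to the limit. \qed

\begin{proposition}
\label{prop:valid}
The procedure $\cS_5$ is valid for every set of proposals.
\end{proposition}

\pf Fix a stream. Let $\cH_0$ be generated by $B_0$. Obtain $\cH_n$ from $\cH_{n-1}$ by revealing $\x_n$ and, if $n>4m$, the batch $B_{5m-n+1}$. Then $A$, $\theta_{n-1}$ and $\chi_n$ are $\cH_{n-1}$-measurable.

For $n\le4m$, $\E[\zeta_n\mid\cH_{n-1}]=\int t\psi=0$. For $n>4m$, the batch $B_{5m-n+1}$ has not yet been used by this stream, and it consists of pilot samples, which were drawn without feedback. It is therefore independent of $\cH_{n-1}$. Since $\E[G_i]=\Gamma$, Eq. \eqref{eq:mean} gives
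\[
\E[\zeta_n\mid\cH_{n-1}]=\Gamma\theta_{n-1}-\Gamma\theta_{n-1}=0.
\]
The matrices $\chi_nA/d_n$ are bounded, so $(\theta_n)$ is a martingale and $\E[\theta_n]=0$. Every index is thus marginally uniform. \qed

\begin{proposition}
\label{prop:R}
Under $\cS_5$, $\E|R|^2\le c\,(N/\lambda)^4$ for every $M$.
\end{proposition}

\pf Put $K=N/\lambda\ge2$. The case $m=0$ is trivial, since then $|R|\le9$. We use the following standard bounds. If a Euclidean martingale $X_n$ starts at zero and its increments have norms at most the constants $b_\ell$, then
\begin{equation}
\label{eq:moments}
\E|X_n|^2\le\sum_{\ell\le n}b_\ell^2,\qquad
\E|X_n|^4\le3\Big(\sum_{\ell\le n}b_\ell^2\Big)^2.
\end{equation}
The second bound follows by induction from $\E|X_n|^4\le\E|X_{n-1}|^4+6b_n^2\,\E|X_{n-1}|^2+b_n^4$.

\smallskip
\noindent\emph{Decomposition.} Fix a stream, let $S=\sum_{n=1}^{5m}t(\x_n)$, and put $\chi_{5m}=0$. The $n$-th increment in \eqref{eq:update} enters exactly $d_n$ of the vectors $\theta_{4m},\dots,\theta_{5m-1}$. Hence $\sum_{n>4m}\theta_{n-1}=-\sum_n\chi_nA\zeta_n$. Substituting this in $S=\sum_n\zeta_n+\sum_{n>4m}G_{5m-n+1}\theta_{n-1}$ gives $S=S_1+S_2+S_3$, where
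\[
S_1=\sum_n(1-\chi_n)\zeta_n,\qquad
S_2=\sum_n\chi_n(\Id-\Gamma A)\zeta_n,\qquad
S_3=\sum_{i=1}^m(G_i-\Gamma)\theta_{5m-i}.
\]
Given $\cH_0$, each of these is a sum of martingale differences for $(\cH_n)$, with $S_3$ read in decreasing order of $i$.

\smallskip
\noindent\emph{The estimate of $\Gamma$.} Since $\|Ntt^\top\|_F\le N$, we have $\E\|G_i-\Gamma\|_F^2\le N^2/r_i$, and \eqref{eq:moments} gives $\E\|G_0-\Gamma\|_F^4\le48N^4/m^2$. Let $\cE=\{\|G_0-\Gamma\|\le\lambda/2\}\in\cH_0$. Markov's inequality and $|S|\le5m$ give
\[
\E[|S|^2\ind_{\cE^c}]\le25m^2\cdot\frac{768K^4}{m^2}=19200K^4.
\]
On $\cE$, the range of $G_0$ is $\cV$, $A$ is its inverse on $\cV$, and $\|A\|\le2/\lambda$. The increments of $\theta$ are then bounded by $4/(\lambda d_n)$. Moreover,
\begin{equation}
\label{eq:dsum}
\sum_{\ell\le n}d_\ell^{-2}\le\frac4m+\frac2{d_n}\le\frac6{d_n}.
\end{equation}
By \eqref{eq:moments}, for $\ell\le n<5m$,
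\begin{equation}
\label{eq:theta}
\E[|\theta_\ell|^2\ind_\cE]\le\frac{96}{\lambda^2d_n},\qquad
\E[|\theta_\ell|^4\ind_\cE]\le\frac{3\cdot96^2}{\lambda^4d_n^2}.
\end{equation}

\smallskip
\noindent\emph{The term $S_1$.} If $d_n\ge8K$, then $2\|A\|/d_n\le1/(2N)$ on $\cE$, so $\chi_n=0$ requires $|\theta_{n-1}|>1/(2N)$. Eq. \eqref{eq:theta} gives
\[
P(\{\chi_n=0\}\cap\cE)\le4.5\cdot10^5\,K^4/d_n^2 .
\]
This also holds if $d_n<8K$, as the right-hand side then exceeds one. By \eqref{eq:dsum}, $\sum_{n<5m}d_n^{-2}\le6$, and therefore
\[
\E[|S_1|^2\ind_\cE]\le4\,(1+2.7\cdot10^6K^4)\le1.1\cdot10^7K^4.
\]

\smallskip
\noindent\emph{The term $S_2$.} On $\cE$, $(\Id-\Gamma A)\zeta_n=(G_0-\Gamma)A\zeta_n$ because $\zeta_n\in\cV$. Thus
\[
\E[|S_2|^2\ind_\cE]\le5m\cdot\frac{16}{\lambda^2}\cdot\frac{N^2}m=80K^2.
\]

\smallskip
\noindent\emph{The term $S_3$.} The matrix $G_i$ is independent of $\cH_{5m-i}$, and $d_{5m-i}=i$. Thus
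\[
\E[|S_3|^2\ind_\cE]\le\sum_{i=1}^m\frac{N^2}{r_i}\cdot\frac{96}{\lambda^2i}
\le96K^2\sum_{i=1}^m\frac1{\sqrt{mi}}\le192K^2.
\]

Altogether, $\E|S|^2\le4\cdot10^7K^4$. The vector $R$ is the sum of two such stream totals and a remainder of norm at most $9$. Hence $\E|R|^2\le3(8\cdot10^7K^4+81)\le cK^4$. \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm:mart}.}} Proposition \ref{prop:valid} gives unbiasedness and shows that Proposition \ref{prop:pyth} applies. Proposition \ref{prop:R} bounds the second term there. \qed

\subsection{Proof of Theorem \ref{thm:both}}
\label{app:both}

For $k=1$ the scheme is $\Nc$, and the last claim holds by \eqref{eq:n3} for any $C_q\ge1$. Let $k\ge2$. Let $\tau$ be the number of rounds spent in trials, and let $\kappa=k-2-\tau$, so that $\cS_5$ receives $\kappa N$ samples. Denote by $e(\ell)$ the value of $\E[(\beta^\top R)^2]$ under $\cS_5$ with $\ell N$ samples, with $e(0)=0$.

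\smallskip
\noindent\emph{Validity and variance.} The initial block is valid and independent of what follows. Whether a trial round is drawn is decided before drawing it, and the final stage is valid given the past. Hence $\cS_6$ is valid for all proposals, and the contributions of its three stages to $R$ are centered and uncorrelated. Proposition \ref{prop:pyth}, Theorem \ref{thm:pair} and Wald's second identity for the bounded stopping time $\tau$ give
\begin{align}
M^2\Var(\hI_{\Fc})-M\sigma_*^2
&=(2+\E[\tau])\,\beta^\top\Lambda\beta-\mathcal{G}(h)+\E[e(\kappa)]\label{eq:f3a}\\
&=k\,\beta^\top\Lambda\beta-\mathcal{G}(h)+\E\big[e(\kappa)-\kappa\,\beta^\top\Lambda\beta\big].\label{eq:f3b}
\end{align}

\smallskip
\noindent\emph{The test.} Let $\delta$ be the smallest eigenvalue of $\Lambda$ on $\one^\perp$. For $z\perp\one$, $\Gamma z=0$ holds exactly when $\sum_jz_jq_j=0$, and any such linear relation satisfies $z\perp\one$ by integration. Also, $z^\top(\Id-\Gamma)z=\sum_{i<j}\Omega_{ij}(z_i-z_j)^2$, and $\Omega_{ij}>0$ exactly when $\omega_{ij}>0$. Therefore $\delta>0$ if and only if the proposals are nondegenerate.

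The Gram determinant in $W$ is the squared determinant of $N-1$ independent vectors in $\one^\perp$, each with second moment matrix $\Lambda$. Expanding the square gives
\[
\E[W]=N^{-2(N-1)}(N-1)!\,\det(\Lambda|_{\one^\perp})\le\delta/N.
\]
The success probability $s$ of a complete trial thus satisfies
\[
s=c^{-2}(\E[W])^{13}\le c^{-2}(\delta/N)^{13},
\]
and $s>0$ if and only if $\delta>0$.

\smallskip
\noindent\emph{Domination.} We claim that the last expectation in \eqref{eq:f3b} is at most $\mathcal{G}(h)/2$. It vanishes if $\beta=0$. It also vanishes if $\delta=0$, since then $\kappa=0$ almost surely.

Suppose that $\delta>0$ and $\beta\ne0$. As $\lambda\ge\delta$, Proposition \ref{prop:R} gives $e(\ell)\le L|\beta|^2$ with $L=c(N/\delta)^4$. Hence $e(\ell)-\ell\,\beta^\top\Lambda\beta$ is at most $L|\beta|^2$, and it can be positive only if $1\le\ell<L/\delta$. For $\ell\ge1$, the event $\kappa=\ell$ requires the success of one specified trial, so it has probability at most $s$. Consequently,
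\[
\E\big[e(\kappa)-\kappa\,\beta^\top\Lambda\beta\big]\le\frac{sL^2}{\delta}|\beta|^2\le\frac{\delta^4|\beta|^2}{N^5}.
\]
On the other hand, $\sum_{i<j}(a_i-a_j)^2=N|\Gamma\beta|^2\le N|\beta|^2$. The Cauchy--Schwarz inequality, $\gamma_{ij}\ge\omega_{ij}^2$ and \eqref{eq:laplace} give
\[
\mathcal{G}(h)\ge\frac2N\cdot\frac{\big(\sum_{i<j}\omega_{ij}(a_i-a_j)^2\big)^2}{\sum_{i<j}(a_i-a_j)^2}\ge\frac{2\delta^4|\beta|^2}{N^2}.
\]
This proves the claim. By \eqref{eq:n3} and \eqref{eq:f3b},
\[
\Var(\hI_{\Fc})\le\Var(\hI_{\Nc})-\frac{\mathcal{G}(h)}{2M^2},
\]
and strictness follows from Theorem \ref{thm:pair}.

\smallskip
\noindent\emph{The rate.} For nondegenerate proposals, $s>0$ and $\E[\tau]\le13(N-1)/s$ for every $k$. Since $\|\Lambda\|\le1$, Eq. \eqref{eq:f3a} gives the stated bound with $C_q=2+13(N-1)/s+L$. \qed

\end{document}
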